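\documentclass[12pt,reqno]{amsproc}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathcal T}
\newcommand{\bL}{\bar L}
\newcommand{\bH}{\bar H}
\newcommand{\bF}{\bar F}
\newcommand{\bA}{\bar A}
\newcommand{\bp}{\bar\varphi}
\newcommand{\bG}{\overline G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title[A short proof of the periodic limit theorem]{A short proof of the
periodic limit theorem for non-autonomous Lagrangian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Danesi, Mendico, Tao and Wang studied Tonelli Lagrangians that approach a
time-periodic Lagrangian exponentially fast, when the Aubry set of the limit is
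one hyperbolic periodic orbit. Their main theorem asserts exponential
convergence of the normalized Lax--Oleinik evolution and Hausdorff convergence
of the graphs of its differentials. We give a short direct proof that needs no
prior convergence theorem for the periodic system. The statement requires three
corrections, concerning the period of the orbit, the exponent and the
normalization. Examples show that each one is necessary.
\end{abstract}

\maketitle

\section{Introduction}

The aim of this note is to give a simple proof of the main theorem of
\cite{DMTW}, which describes the long-time behavior of the Lax--Oleinik
evolution of an asymptotically time-periodic Lagrangian.

The model for this result is the autonomous theory. There, Fathi \cite{Fat}
proved that the Lax--Oleinik semigroup of a Tonelli Lagrangian with critical
value zero converges to a weak KAM solution. Arnaud \cite{Arn} then showed that
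the closures, or \emph{adherences}, of the graphs of the differentials converge
as well. For time-periodic Lagrangians convergence can fail \cite{FM}, so some
hypothesis on the dynamics is needed.

Let $M$ be a closed connected Riemannian manifold and let
$L,\bL:TM\times\R\to\R$ be Tonelli Lagrangians (Assumption~\ref{ton}), with
Hamiltonians $H,\bH$. Suppose that $\bL$ is $1$-periodic in time, with critical
value normalized to $0$, and that for some $\rho>0$ and every compact set
$K\subset TM\times\R$,
\begin{equation}\label{rate}
\|L(\cdot,\cdot,\cdot+n)-\bL\|_{C^2(K)}\le C_Ke^{-\rho n}
\qquad(n\in\mathbb N).
\end{equation}
Suppose also that the Aubry set of $\bL$ is a single hyperbolic $1$-periodic
orbit $\Gamma$, and let $\lambda$ be its smallest positive Lyapunov exponent.

Let $T_t$ be the Lax--Oleinik operator of $L$, let $h$ be the extended Peierls
barrier of $\bL$, and write $[t]=t\bmod1$. For $\varphi\in C(M;\R)$ put
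\begin{align*}
m(t)&=\min_M T_t\varphi, & \T_t\varphi&=T_t\varphi-m(t),\\
\bp(x,t)&=\inf_{y\in M}\big(\varphi(y)+h_{0,[t]}(y,x)\big), &&\\
\bar m(t)&=\min_M\bp(\cdot,t), & w(x,t)&=\bp(x,t)-\bar m(t).
\end{align*}
For a function $f(x,t)$, let $G(df)\subset T^*(M\times\mathbf S^1)$ be the set
of points $(x,[t],d_xf,\partial_tf)$, where $(x,t)\in M\times[0,1)$ ranges over
the points of differentiability. For $f=T_{n+t}\varphi(x)$ and
$f=\T_{n+t}\varphi(x)$ we call this set $G_n(dT\varphi)$ and $G_n(d\T\varphi)$,
respectively. Adherences are written $\bG$, and $d_H$ is the Hausdorff distance.

\begin{theorem}\label{main}
Let $0<\sigma\le\rho$ with $\sigma<\lambda$. There is $C>0$ such that the
following hold for every $\varphi\in C(M;\R)$.
\begin{itemize}
\item[$(i)$] The function $\bp$ is a $1$-periodic viscosity solution of
\begin{equation}\label{HJ}
\partial_tf+\bH(x,d_xf,t)=0,
\end{equation}
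and there is $\kappa\in\R$ such that, for all $t\ge1$,
\[
\|\T_t\varphi-w(\cdot,t)\|_\infty\le Ce^{-\sigma t},\qquad
\|T_t\varphi-\bp(\cdot,t)-\kappa\|_\infty\le Ce^{-\sigma t}.
\]
The function $w$ is a viscosity solution of \eqref{HJ} if and only if $\bar m$
is constant.
\item[$(ii)$] As $n\to\infty$ we have
$d_H\big(\bG_n(dT\varphi),\bG(d\bp)\big)\to0$. Moreover,
\begin{equation}\label{adh}
d_H\big(\bG_n(d\T\varphi),\bG(dw)\big)\to0
\end{equation}
whenever $\bar m$ is differentiable, in particular whenever $w$ solves
\eqref{HJ}. If the coordinate $\partial_t$ is omitted, then \eqref{adh} holds
with no condition on $\bar m$.
\end{itemize}
\end{theorem}

This differs from \cite[Theorem 1.1]{DMTW} in three places. In each of them the
printed statement, read literally, is false (Section~\ref{ex}).
\begin{enumerate}
\item \emph{The period.} The period of the orbit is not specified in
\cite{DMTW}. For an orbit of period two, $\T_n\varphi$ need not converge.
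\item \emph{The exponent.} The exponent claimed in \cite{DMTW} is $\rho$. We
obtain it whenever $\rho<\lambda$, which can always be arranged by decreasing
$\rho$ in \eqref{rate}. It can fail for every $\rho\ge\lambda$.
\item \emph{The normalization.} It is claimed in \cite{DMTW} that $w$ always
solves \eqref{HJ} and that \eqref{adh} always holds. Subtracting a function of
time changes the time derivative, and both claims can fail. Both are always true
if one subtracts the constant $\kappa$ instead of $m(t)$, with $\bp$ in place of
$w$.
\end{enumerate}

The idea of the proof of $(i)$ is to compare an optimal curve for $T_t\varphi$
with a calibrated curve for $\bp$. At time $t/2$ both are within
$O(e^{-\sigma t/2})$ of $\Gamma$, in position and in velocity. Exchanging them
at that time costs only the square of this distance, which is the required
error. Part $(ii)$ then follows from semiconcavity and the strict convexity of
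$\bH$, with no further dynamics.

For $L=\bL$, convergence with some exponent is due to Wang \cite{W} and, on the
torus and for finitely many orbits, to S\'anchez-Morgado \cite{SM}; see also
\cite{IS,WY2}. The argument of \cite{DMTW} reduces the problem to the periodic
case. It uses the convergence theorem for regular Lagrangians \cite{B}, the
modified Lax--Oleinik operators of \cite{WY1}, and a separate theorem on
adherences for those operators. The proof below needs none of these. Nor does it
need the smooth strict subsolutions and the linearization used in \cite{SM}. It
covers the periodic case along the way.

The individual devices are known. Looking at the middle of a long minimizer is
the strategy of \cite{IS,SM}. The speed bound and the quadratic cost of an
exchange come from Mather's a priori compactness and crossing lemmas \cite{Mat}.
Lemma~\ref{liou} and the compactness argument that follows it are in substance
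in \cite{B}, and weighted maxima are a standard tool of hyperbolic dynamics. The
use of strict convexity to recognize reachable gradients is taken from
\cite{CS}, and semiconcavity is applied to the convergence of graphs in
\cite{AS}.

\subsection*{Organization of the paper}
Section~\ref{kam} lists the results that we quote. Section~\ref{sadh} derives
convergence of adherences from uniform convergence. Theorem~\ref{main} is proved
in Section~\ref{pf}. Section~\ref{ex}, which is not used in the proof, contains
the counterexamples.

\section{Background on weak KAM theory}\label{kam}

\begin{assumption}\label{ton}
A Tonelli Lagrangian is smooth, has positive definite Hessian in the velocity
$v$, is superlinear in $v$ uniformly in $(x,t)$, and has Euler--Lagrange
solutions defined for all time.
\end{assumption}

For a curve $\gamma$ write $\hat\gamma=(\gamma,\dot\gamma)$ and
$A_{a,b}(\gamma)=\int_a^bL(\hat\gamma(s),s)\,ds$. Let $F_{a,b}(x,y)$ be the
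infimum of $A_{a,b}$ over curves from $x$ to $y$. By Tonelli's theorem it is
attained, and the curves attaining it, called \emph{minimizers}, solve the
Euler--Lagrange equation \cite[\S1.3]{B}. Set
\[
u(x,t)=T_t\varphi(x)=\min_{y\in M}\big(\varphi(y)+F_{0,t}(y,x)\big).
\]
A curve realizing $u(x,t)$ is called \emph{optimal}. Every curve satisfies
\begin{equation}\label{dom}
u(\gamma(b),b)-u(\gamma(a),a)\le A_{a,b}(\gamma)\qquad(0\le a\le b),
\end{equation}
and equality holds along optimal curves.

\subsection{Time-periodic Lagrangians}
Define $\bA$ and $\bF$ in the same way from $\bL$. The extended Peierls barrier
is $h_{[a],[b]}=\liminf_{n\to\infty}\bF_{a,b+n}$. The next two facts hold for
every periodic Tonelli Lagrangian with critical value $0$, whatever its Aubry
set.
\begin{itemize}
\item[(W1)] The functions $\bF_{a,b}$ with $b-a\ge1$ are uniformly bounded and
uniformly Lipschitz on $M\times M$ \cite[Lemma 3.3]{B}.
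\item[(W2)] The function $\bp$ is a weak KAM solution \cite{CIS,WY1}. That is,
it is Lipschitz and $1$-periodic, it satisfies \eqref{dom} with $\bA$ in place
of $A$, and every $(x,t)$ is the endpoint of a \emph{calibrated} curve
$(-\infty,t]\to M$, along which equality holds. Weak KAM solutions are the
$1$-periodic viscosity solutions of \eqref{HJ}.
\end{itemize}
By (W2), $h_{[s],[s]}(x,x)\ge0$. The projected Aubry set is the set where
equality holds, so our hypothesis gives
\begin{equation}\label{aubry}
h_{[s],[s]}(x,x)\le0\iff x=\Gamma(s).
\end{equation}
Let $\Phi_{s,s'}:TM\to TM$ be the Euler--Lagrange evolution of $\bL$ from time
$s$ to time $s'$, and let $\Phi=\Phi_{0,1}$. Then $\hat\Gamma(0)$ is a fixed
point of $\Phi$, and every eigenvalue of $d\Phi$ there has modulus at most
$e^{-\lambda}$ or at least $e^\lambda$.

\subsection{Semiconcave functions}
We cover $M$ by finitely many coordinate balls, each chart extending to a larger
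ball. A function $f$ is semiconcave with constant $C$ if $f(z)-C|z|^2$ is
concave in these coordinates. Its superdifferential $D^+f(z)$ consists of the
$q$ such that
\[
f(z')\le f(z)+q\cdot(z'-z)+C|z'-z|^2
\]
throughout the chart. Let $D^*f(z)$ be the set of limits of $df(z_k)$ as
$z_k\to z$ through points of differentiability.
\begin{itemize}
\item[(S1)] $D^+f(z)$ is the convex hull of $D^*f(z)$, and it is a singleton
exactly when $f$ is differentiable at $z$
\cite[Proposition 3.3.4, Theorem 3.3.6]{CS}.
\item[(S2)] Let $f_n\to f$ uniformly, with a common semiconcavity constant. If
$z_n\to z$ and $D^+f_n(z_n)\ni q_n\to q$, then $q\in D^+f(z)$.
\end{itemize}
Fact (S2) follows by passing to the limit in the displayed inequality. It
implies that $df$ is continuous on its domain.

\section{Convergence of adherences for semiconcave functions}\label{sadh}

The following statement uses no hypothesis on the Aubry set.

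\begin{proposition}\label{graph}
Let $u_n:M\times(-1,2)\to\R$ be uniformly Lipschitz and uniformly semiconcave,
and let them converge uniformly to a weak KAM solution $\bar u$. Suppose that
$\partial_tu_n+\bH(x,d_xu_n,t)\to0$ uniformly on the points of
differentiability. Then $d_H\big(\bG(du_n),\bG(d\bar u)\big)\to0$.
\end{proposition}

\begin{proof}
All the sets lie in one compact set, so it suffices to prove two claims.

\emph{Step 1. Every accumulation point $(z,q)$ of a sequence of points of
$G(du_n)$ lies in $\bG(d\bar u)$.} Write $z=(x,t)$ and $q=(p,e)$. Then
$e+\bH(x,p,t)=0$, and $q\in D^+\bar u(z)$ by (S2). By (S1),
$q=\sum\alpha_i(p_i,e_i)$ with $(p_i,e_i)\in D^*\bar u(z)$, $\alpha_i>0$ and
$\sum\alpha_i=1$. Since $\bar u$ satisfies \eqref{HJ} wherever it is
differentiable, $e_i=-\bH(x,p_i,t)$. Hence
\[
\bH\Big(x,\sum\alpha_ip_i,t\Big)=-e=\sum\alpha_i\bH(x,p_i,t).
\]
Strict convexity forces $p_i=p$, and then $e_i=e$, for all $i$. Thus
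$q\in D^*\bar u(z)$.

\emph{Step 2. Every point $(z,d\bar u(z))$ of $G(d\bar u)$ is a limit of points
of $G(du_n)$.} By Rademacher's theorem we can choose $z_n\to z$ in
$M\times[0,1)$ with $u_n$ differentiable at $z_n$. By (S2), the bounded sequence
$du_n(z_n)$ can accumulate only at $d\bar u(z)$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{pf}

Fix $\mu\in(\sigma,\lambda)$. Constants may depend on $L$, $\bL$, $\rho$,
$\sigma$ and $\mu$, but never on $\varphi$, on a curve or on a time. By
\eqref{rate}, $L-\bL$ and its derivatives up to order two are $O(e^{-\rho t})$
for $t\ge0$ on each set $\{|v|\le R\}$. The choice $L=\bL$ is allowed, so
Lemmas~\ref{apriori} and~\ref{turn} also apply to $\bL$, to $\bp$ and to
calibrated curves.

\subsection{Preliminary lemmas}
We first check that the usual a priori estimates are uniform in time.

\begin{lemma}\label{apriori}
There are $R,C,r_0>0$ with the following properties.
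\begin{itemize}
\item[(a)] Let $a\ge0$ and $b\ge a+1$. Then
$|F_{a,b}-\bF_{a,b}|\le Ce^{-\rho a}$. Every minimizer $\gamma$ on $[a,b]$
satisfies $|\dot\gamma|\le R$ and
\begin{equation}\label{pseudo}
d\big(\hat\gamma(s'),\Phi_{s,s'}\hat\gamma(s)\big)\le Ce^{-\rho s}
\qquad(s,s'\in[a,b],\ |s-s'|\le1).
\end{equation}
\item[(b)] Let $t\ge1$, let $\gamma$ be optimal for $u(x,t)$, and put
$p=L_v(\hat\gamma(t),t)$. In coordinates, for $|y|,|\tau|\le r_0$,
\begin{equation}\label{sc}
u(x+y,t+\tau)\le u(x,t)+p\cdot y-H(x,p,t)\tau+C(|y|^2+\tau^2).
\end{equation}
In particular, $u$ and $m$ are uniformly Lipschitz and uniformly semiconcave for
$t\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $t\ge0$ we have $L\ge|v|-C$, and $L$ is bounded on
$\{|v|\le\operatorname{diam}M\}$. Comparison with a geodesic therefore gives a
constant $R_0$ such that $|\dot\gamma|\le R_0$ somewhere in each unit
subinterval. By completeness and periodicity, the maps $\Phi_{s,s'}$ with
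$|s-s'|\le1$ send $\{|v|\le R_0\}$ into a fixed set $\{|v|\le R_1\}$.

The two Euler--Lagrange vector fields differ by $O(e^{-\rho s})$ on compact
subsets of $TM$. By Gronwall's inequality, $|\dot\gamma|\le R_1+1$ on all unit
subintervals beyond a fixed time. On the earlier ones, completeness of $L$ and
compactness bound the speed. A second use of Gronwall's inequality gives
\eqref{pseudo}. Testing each of $F_{a,b}$ and $\bF_{a,b}$ with a minimizer for
the other bounds their difference.

(b) By (a), $\gamma([t-\eps,t])$ lies well inside the extended chart, for a
fixed $\eps\in(0,1)$. Put $s_r=t-\eps+r\eps$ for $r\in[0,1]$. Replace this last
piece of $\gamma$ by the curve that is at $\gamma(s_r)+ry$ at time $s_r+r\tau$.
The new piece has action
\[
\Psi(y,\tau)=(\eps+\tau)\int_0^1L\Big(\gamma(s_r)+ry,\,
\frac{\eps\dot\gamma(s_r)+y}{\eps+\tau},\,s_r+r\tau\Big)dr,
\]
and $u(x+y,t+\tau)-u(x,t)\le\Psi(y,\tau)-\Psi(0,0)$. The second derivatives of
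$\Psi$ are uniformly bounded on a fixed neighborhood of $(0,0)$. The first
variation formula gives $d\Psi(0,0)=(p,-H(x,p,t))$, and \eqref{sc} follows.
\end{proof}

\begin{lemma}\label{liou}
If $\xi:\R\to M$ is a minimizer for $\bL$ on every compact interval, then
$\xi=\Gamma$.
\end{lemma}

\begin{proof}
The function $D(s)=\int_0^s\bL(\hat\xi(r),r)\,dr-\bp(\xi(s),s)$ is nondecreasing
by (W2) and bounded by (W1), so it has finite limits at $\pm\infty$. Suppose
that $\xi(k_j)\to y$ along integers $k_j\to+\infty$. We may assume that
$k_{j+1}-k_j\to\infty$. By (W1) and the periodicity of $\bp$,
\[
\bF_{k_j,k_{j+1}}(y,y)=D(k_{j+1})-D(k_j)+o(1)\to0.
\]
By \eqref{aubry}, $y=x_0:=\Gamma(0)$. The same argument applies at $-\infty$, so
$\xi(\pm k)\to x_0$ as the integer $k$ tends to infinity.

Now fix $s$. Cut $\xi|_{[-k,k]}$ at time $s$ and run the two pieces in the
opposite order. By (W1) and periodicity,
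\begin{align*}
\bF_{s,s+2k}(\xi(s),\xi(s))
&\le\bF_{s,k}(\xi(s),x_0)+\bF_{-k,s}(x_0,\xi(s))\\
&=\bA_{-k,k}(\xi)+o(1)=\bF_{-k,k}(x_0,x_0)+o(1)\\
&\le2\bF_{0,k}(x_0,x_0)+o(1).
\end{align*}
Taking lower limits gives $h_{[s],[s]}(\xi(s),\xi(s))\le2h_{0,0}(x_0,x_0)=0$.
Hence $\xi(s)=\Gamma(s)$.
\end{proof}

The next lemma is the only place where hyperbolicity enters.

\begin{lemma}\label{turn}
Every minimizer $\gamma:[0,t]\to M$ for $L$, with $t\ge1$, satisfies
\[
d\big(\hat\gamma(s),\hat\Gamma(s)\big)\le C\omega(s)\quad(0\le s\le t),
\qquad\text{where }\omega(s)=e^{-\sigma s}+e^{-\mu(t-s)}.
\]
\end{lemma}

\begin{proof}
Fix $\theta\in(e^{-\lambda},e^{-\mu})$. In a chart of $TM$ centered at
$\hat\Gamma(0)$, let $z^-$ and $z^+$ be the stable and unstable components of
$z$ for $d\Phi(0)$. Choose norms on the two subspaces for which $d\Phi(0)$ and
$d\Phi(0)^{-1}$, respectively, have norm less than $\theta$. Put
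$|z|=\max(|z^-|,|z^+|)$. On a small open ball $B$ around $0$,
\begin{equation}\label{hyp}
|\Phi(z)^-|\le\theta|z|,\qquad|\Phi^{-1}(z)^+|\le\theta|z|.
\end{equation}

There is an integer $N$, independent of $\gamma$ and $t$, such that
$z_k:=\hat\gamma(k)\in B$ for all $k\in I:=\Z\cap[N,t-N]$. Otherwise we find
minimizers $\gamma_j$ on $[0,t_j]$ and integers $k_j$ with $k_j\to\infty$,
$t_j-k_j\to\infty$ and $\hat\gamma_j(k_j)\notin B$. The curves
$\gamma_j(k_j+\cdot)$ have bounded velocities and accelerations, so a
subsequence converges in $C^1_{\rm loc}(\R)$. Since
$F_{a+k_j,b+k_j}\to\bF_{a,b}$ uniformly whenever $b-a\ge1$, the limit is a
minimizer for $\bL$ on every compact interval. Its lift at time $0$ is outside
$B$, which contradicts Lemma~\ref{liou}.

If $k-1$ and $k+1$ belong to $I$, then \eqref{pseudo} and \eqref{hyp} bound
$z_k^-$ in terms of $z_{k-1}$, and $z_k^+$ in terms of $z_{k+1}$:
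\begin{equation}\label{three}
|z_k|\le\theta\max\big(|z_{k-1}|,|z_{k+1}|\big)+Ce^{-\rho k}.
\end{equation}
If $I\ne\emptyset$, let $Q$ be the maximum of $|z_k|/\omega(k)$ over $I$. If it
is attained at an end of $I$, then $Q\le C$, because $\omega\ge e^{-\mu(N+1)}$
there. Otherwise apply \eqref{three} at a maximum point. Since
$\omega(k\pm1)\le e^\mu\omega(k)$ and $e^{-\rho k}\le\omega(k)$, we get
$Q\le\theta e^\mu Q+C$. As $\theta e^\mu<1$, this bounds $Q$ again.

Thus the estimate holds on $I$. It holds at the other integers of $[0,t]$
because $\omega\ge e^{-\mu N}$ there and the speed is bounded. It extends to all
$s$ by \eqref{pseudo}, since the maps $\Phi_{k,s}$, $k\le s\le k+1$, are
uniformly Lipschitz on compact sets.
\end{proof}

\subsection{Convergence to the periodic solution}
\begin{proof}[Proof of $(i)$]
Put $E=u-\bp$ and $P=L-\bL$. Given $x,y\in M$ and $t\ge1$, let $\gamma$ be
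optimal for $u(x,t)$, and let $\eta$ be calibrated for $\bp$ with $\eta(t)=y$.
Apply \eqref{dom} and (W2) along each curve and subtract. For $0\le s\le t$ this
gives
\begin{equation}\label{comp}
\begin{aligned}
E(x,t)&\ge E(\gamma(s),s)+\int_s^tP(\hat\gamma(r),r)\,dr,\\
E(y,t)&\le E(\eta(s),s)+\int_s^tP(\hat\eta(r),r)\,dr.
\end{aligned}
\end{equation}
By Lemma~\ref{turn}, $d(\hat\gamma(r),\hat\eta(r))\le C\omega(r)$. Take $t$
large and $s=t/2$. The two integrals then differ by at most
\[
C\int_{t/2}^te^{-\sigma r}\omega(r)\,dr
\le C\Big(\frac1{2\sigma}+\frac1{\mu-\sigma}\Big)e^{-\sigma t}.
\]
Since $\omega(s)\le2e^{-\sigma t/2}$, the points $\gamma(s)$ and $\eta(s)$ lie
in one chart. Put $\zeta=\eta(s)-\gamma(s)$, $p=L_v(\hat\gamma(s),s)$ and
$\bar p=\bL_v(\hat\eta(s),s)$. Then $|\zeta|+|p-\bar p|\le Ce^{-\sigma t/2}$. By
\eqref{sc},
\begin{align*}
u(\eta(s),s)-u(\gamma(s),s)&\le p\cdot\zeta+C|\zeta|^2,\\
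\bp(\gamma(s),s)-\bp(\eta(s),s)&\le-\bar p\cdot\zeta+C|\zeta|^2.
\end{align*}
Adding these inequalities, we find
\[
E(\eta(s),s)-E(\gamma(s),s)\le(p-\bar p)\cdot\zeta+2C|\zeta|^2
=O(e^{-\sigma t}).
\]
Subtract the two lines of \eqref{comp}. Since $x$ and $y$ are arbitrary,
\begin{equation}\label{osc}
\osc E(\cdot,t):=\max_ME(\cdot,t)-\min_ME(\cdot,t)\le Ce^{-\sigma t}.
\end{equation}
The uniform Lipschitz bound extends this to all $t\ge1$.

The number $m(t)-\bar m(t)$ lies between the minimum and the maximum of
$E(\cdot,t)$. Hence $\|\T_t\varphi-w(\cdot,t)\|_\infty\le\osc E(\cdot,t)$, which
is the first estimate. Next, \eqref{comp} and \eqref{osc} give
$|E(x,t)-E(x',s)|\le Ce^{-\sigma s}$ for all $x,x'\in M$ and $1\le s\le t$. So
$E(\cdot,t)$ tends to a constant $\kappa$, and letting $t\to\infty$ gives the
second estimate.

Finally, $\bp$ solves \eqref{HJ} by (W2), and so does $w$ if $\bar m$ is
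constant. Conversely, if $w$ is a solution, subtracting the two equations shows
that the Lipschitz function $\bar m$ has derivative zero almost everywhere.
\end{proof}

\subsection{Convergence of the adherences}
\begin{proof}[Proof of $(ii)$]
The functions $u_n(x,t)=u(x,n+t)-\kappa$ converge uniformly to $\bp$ on
$M\times(-1,2)$, and they are uniformly Lipschitz and uniformly semiconcave. By
\eqref{sc}, wherever $du_n$ exists it equals $(L_v,L-L_v\cdot v)$ evaluated at
$(x,v,n+t)$, for some $|v|\le R$. This is within $Ce^{-\rho n}$ of the
corresponding covector $(p,e)$ for $\bL$, which satisfies $e+\bH(x,p,t)=0$.
Proposition~\ref{graph} now gives the first assertion.

It remains to account for the normalization. If $u-m$ is differentiable at
$(x,t)$, then $u(\cdot,t)$ is differentiable at $x$. All $(p,e)\in D^*u(x,t)$
then have the same $p$, and hence the same $e=-H(x,p,t)$. By (S1), $u$ is
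differentiable at $(x,t)$, and so $m$ is differentiable at $t$. The same holds
for $\bp-\bar m$.

Let $G_n'\subset G_n(dT\varphi)$ and $G'\subset G(d\bp)$ be the parts lying over
the times at which $m(n+\cdot)$ and $\bar m$, respectively, are differentiable.
These subsets are dense, because they lie over sets of full measure and $du$,
$d\bp$ are continuous on their domains. Hence $d_H(G_n',G')\to0$. By the
previous paragraph, $G_n(d\T\varphi)$ and $G(dw)$ are the images of $G_n'$ and
$G'$ under the maps
\[
e\mapsto e-m'(n+t)\qquad\text{and}\qquad e\mapsto e-\bar m'(t),
\]
which change only the last coordinate. This proves \eqref{adh} with that
coordinate omitted. If $\bar m$ is differentiable, then (S2) and compactness
show that $\bar m'$ is continuous and that $m'(n+t)-\bar m'(t)\to0$ uniformly
where defined. So the second map is continuous and the first approaches it
uniformly, which proves \eqref{adh}.
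\end{proof}

\section{Forced pendulums}\label{ex}

We now show that the three corrections are necessary. Let $V$ be a smooth even
function on $\R/4\Z$, equal to $x^2/2$ on $[-1,1]$ and positive outside
$[-1,1]$. The Lagrangian $L_0=v^2/2+V(x)$ has critical value $0$. Its Aubry set
is the hyperbolic rest point $x=0$, with $\lambda=1$. The function
\[
\psi(x)=\int_0^{|x|}\sqrt{2V(y)}\,dy\qquad(|x|\le2)
\]
is a stationary weak KAM solution, equal to $x^2/2$ on $[-1,1]$. Negative times
play no role, and the factor $e^{-\rho t}$ below is understood to be cut off for
$t\le-1$.

\subsection{The period}
On $M=\R/8\Z$ take $L=\bL=(v-4)^2/2+V(x-4t)$, which is $1$-periodic in $t$. The
Aubry set consists of the curves $x=4t$ and $x=4t+4$. They form a single
hyperbolic orbit of period two in $TM\times\mathbf S^1$. Let $\varphi$ be given
by the formula for $\psi$, now for $|x|\le4$. Then $\varphi(x-4t)$ is a $C^1$
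solution of \eqref{HJ} with minimum $0$, so it equals $\T_t\varphi(x)$. Thus
$\T_n\varphi(0)$ alternates between $0$ and $\varphi(4)>0$.

\subsection{The exponent}
On $M=\R/4\Z$ take $\rho\ge1$, $\bL=L_0$, $\varphi=\psi$ and
$L=L_0+\frac1{10}e^{-\rho t}g(x)$, where $g$ is smooth, $|g|\le2$, and $g(x)=x$
on $[-1,1]$. Here $w=\bp=\psi$. Put
\[
a(t)=\frac1{10}\int_0^te^{-(t-s)-\rho s}\,ds\in\Big[0,\frac1{10}\Big],\qquad
U(x,t)=\frac{x^2}2+a(t)x-\frac12\int_0^ta(s)^2\,ds.
\]
Along a curve in $[-1,1]$ we have
$L-\frac d{dt}U(\gamma,t)=\frac12(\dot\gamma-\gamma-a)^2$. If $|x|\le1/2$, the
solution of $\dot\gamma=\gamma+a$ with $\gamma(t)=x$ stays in $[-1/2,1/2]$ on
$[0,t]$. So the least value of $\psi(\gamma(0))+A_{0,t}(\gamma)$ among curves in
$[-1,1]$ ending at $x$ is $U(x,t)\le\frac18+\frac1{20}$. By \eqref{dom} for
$\psi$ and $L_0\ge0$, a curve that leaves $[-1,1]$ costs at least
$\psi(1)-\frac15=\frac3{10}$, which is more. Hence $u=U$ for $|x|\le1/2$. Since
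$w$ is even,
\[
2\|\T_t\varphi-w\|_\infty\ge u(\tfrac12,t)-u(-\tfrac12,t)=a(t)
\ge\tfrac1{10}\,te^{-\rho t}.
\]
So the bound $Ce^{-\rho t}$ fails for every $\rho\ge\lambda$. Since $e^ta(t)$ is
increasing, no exponent larger than $\lambda$ is possible either.

\subsection{The normalization}
Choose smooth functions $\chi,g,\beta$ on $M=\R/4\Z$ as follows. The function
$\chi\ge0$ vanishes on $[-1/2,1/2]$ and equals $1$ outside $(-1,1)$. The
functions $g$ and $\beta$ have disjoint supports, with $|g|\le1$,
$g(\pm1/2)=\pm1$ and $0\le\beta\le1=\beta(0)$. For any $\rho>0$ put
\[
S=(\chi-1)\psi+g\sin2\pi t-e^{-\rho t}\beta,\qquad
L=L_0+v\,\partial_xS+\partial_tS.
\]
Define $\bL$ in the same way, without the last term of $S$. It differs from
$L_0$ by the total derivative of a smooth periodic function, so it has the same
flow, critical value and Aubry set. For $\varphi=\psi+S(\cdot,0)$ we get
\begin{gather*}
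u=\psi+S=\chi\psi+g\sin2\pi t-e^{-\rho t}\beta,\\
m(t)=-\max\big(|\sin2\pi t|,e^{-\rho t}\big).
\end{gather*}
Thus $\bar m(t)=-|\sin2\pi t|$ up to a constant, and $w$ does not solve
\eqref{HJ}.

Near $(0,n+\frac12)$ we have $\T_t\varphi(x)=e^{-\rho t}(1-\beta(x))$. Hence the
point $(0,[\frac12],0,0)$ belongs to $G_n(d\T\varphi)$ for every $n$. On the
other hand, $w=|\sin2\pi t|$ near $x=0$, so the points of $\bG(dw)$ over
$(0,[\frac12])$ have last coordinate $\pm2\pi$. Therefore \eqref{adh} fails.

\end{document}
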